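# When Can p Weights Replace 2^p? Sharp Limits of Scalable Model Averaging with Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Averaging all subset regressions requires $2^p$ weights, whereas scalable methods use $p$. This article determines the statistical cost of the reduction in the normal linear model with known variance, when the predictors are Gaussian and $p\to\infty$ is at most a small fraction of $n$. Let $s\ge1$ bound the signal-to-noise ratio, and put $\lambda=\{p\min(s,p)/n\}^{1/2}$. For independent predictors and $p=o(n)$, weights on the $p$ least squares coefficients uniformly match the minimum all-subset risk if and only if $\lambda\to0$. For a class of covariances containing every stationary AR(1) model, the minimax ratio to that risk (plus one noise variance) has order $\log p+\lambda$ when $s\le p$ or $p\le n^{3/4}$. For unrestricted signals its order is $\log p+p^3/\{n^2\log(1+p^2/n^{3/2})\}$. One estimator, computable in $O(np^2)$ time, attains all these rates. All-subset Mallows averaging asymptotically has a closed form when the predictors are independent and $\lambda\to0$. When $\lambda\to\infty$, it degenerates to full-model least squares at some sparse signals.

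**KEYWORDS:** All-subset averaging; Mallows criterion; Minimax risk ratio; Omitted-variable bias; Phase transition

## 1. Introduction

Frequentist model averaging combines the least squares fits of several candidate models, with weights chosen by a criterion such as Mallows' (Hansen 2007) or the jackknife (Hansen and Racine 2012). If the $p$ predictors have no natural order, all $2^p$ subsets are candidates. This raises two questions. How much is lost by using only $p$ weights? And how close can any estimator, however expensive, come to the best all-subset average?

Zhu et al. (2022) put $p$ weights on the left singular vectors of the design. They proved that the resulting minimum loss is asymptotically that of all-subset averaging, provided that $p$ is negligible relative to the minimum risk. Under that condition, the error of approximating the mean by the full model dominates, and full-model least squares is also optimal. The comparison remains open at risks of order $p$ or less, where the choice of weights matters.

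Sharp results at this scale are known for orthogonal predictors. Building on Peng, Li, and Yang (2025), Peng (2025) showed that the minimax ratio to the all-subset risk has rate $2\log p$, in line with Donoho and Johnstone (1994) and Foster and George (1994). Without orthogonality, Cui and Yang (2026) described the gain of averaging over selection through an oracle path, under assumptions on that path. They also gave a correlated example with unbounded gain. Their all-subset guarantee for a data-driven procedure assumes orthogonality. The aggregation bounds of Bellec (2018) and Peng (2026) allow any design. However, for $2^p$ models with $p\gg\log n$, their remainder in total risk is at least of order $\sqrt{np}$, which exceeds the risk of the full model.

In this article, we answer both questions for Gaussian designs. The answers differ from the orthogonal ones even for independent predictors. A model that omits a strong predictor biases its other coefficients through the sample correlations. With $2^p$ weights, these biases can be arranged to reproduce many weak coefficients at little cost in variance. We determine the size of this effect up to constants. Its dependence on dimension has transitions at $p=n^{1/2}$ and, for unrestricted signals, at $p=n^{3/4}$.

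We then show that no estimator can exploit the effect uniformly, and that a scalable estimator is minimax rate optimal. Finally, we show that the same effect can make all-subset Mallows averaging fit the noise in every redundant predictor.

Section 2 compares the minimum risks, Section 3 gives the minimax theory, and Section 4 treats the Mallows criterion. Section 5 concludes. All proofs are in the supplementary materials below.

## 2. Scalable and All-Subset Model Averaging

### 2.1. Model Averaging Estimators

Let $X=(x_1,\dots,x_p)$ be $n\times p$, and suppose that
$$y\mid X\sim N(X\theta,I_n),\qquad \theta\in\Theta_s=\{\theta:\|X\theta\|^2\le ns\}.$$
Here $s\in[1,\infty]$ may depend on $n$. All risks are conditional on $X$.

For $S\subseteq\{1,\dots,p\}$, let $P_S$ be the projection onto the columns in $S$. A probability vector $w=(w_S)$ gives the estimator $A_wy$, where $A_w=\sum_Sw_SP_S$. Its risk and the minimum all-subset risk are
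$$R(w,\theta)=\|(I-A_w)X\theta\|^2+\operatorname{tr}A_w^2,\qquad R^*(\theta)=\min_wR(w,\theta).$$

### 2.2. Scalable Estimators

Write $G=X^\top X$, $H=G^{-1}$ and $\hat\theta=HX^\top y$. We use the $p$-weight family
$$\hat\mu(v)=\sum_{j=1}^pv_j\hat\theta_jx_j,\qquad v\in[0,1]^p,\tag{1}$$
and put $R^{\rm sc}(\theta)=\min_vE\|\hat\mu(v)-X\theta\|^2$.

Family (1) has the form of Breiman's (1995) garrote. It is the family of Zhu et al. (2022) with the original predictors in place of the singular vectors. The change is needed at the present scale. For independent standardized Gaussian predictors, a single strong coefficient has $R^*\le1$. The singular value decomposition rotates it into a uniformly random direction, for which the best $p$ weights have risk of order $p$.

### 2.3. Comparison of the Minimum Risks

Define
$$\lambda=\Big\{\frac{p\min(s,p)}n\Big\}^{1/2},\qquad
\lambda^*=\begin{cases}\lambda,&s\le p,\\[2pt] \dfrac{p^3}{n^2\log(1+p^2/n^{3/2})},&s>p.\end{cases}$$
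The two indices have the same order when $p\le n^{3/4}$. Fix constants $\kappa\ge1$, $a>0$ and $\vartheta<1$, and let $c_0>0$ be sufficiently small in terms of them.

**Condition C.1.** The rows of $X$ are independent $N(0,\Sigma/n)$ vectors, the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, $p\to\infty$, and $p\le c_0n$.

**Condition C.2.** The matrix $\Omega=\Sigma^{-1}$ satisfies $\sum_{j\ne l}|\Omega_{jl}|e^{a|j-l|}\le\vartheta\,\Omega_{ll}$ for every $l$.

**Condition C.3.** Either $s\le p$, or $p\le n^{3/4}$, or $s=\infty$.

*Remark.* The factor $1/n$ in C.1 changes no fitted value. It puts $\theta_j$ on the scale of a $t$-statistic. C.2 holds for $\Sigma_{jl}=\rho^{|j-l|}$ with any fixed $|\rho|<1$, because $\Omega$ is then tridiagonal and $2|\rho|<1+\rho^2$. This includes the covariance simulated by Zhu et al. (2022). No lower bound on $R^*$ is assumed. A component of the mean orthogonal to $X$ would add the same constant to $R^*$ and $R^{\rm sc}$ and bring their ratio closer to one.

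For random quantities, $u\asymp v$ means that $cv\le u\le Cv$ with probability tending to one. The positive constants $c,C$ depend only on $\kappa,a,\vartheta$.

**Theorem 1.** (i) Under Conditions C.1–C.3,
$$\sup_{\theta\in\Theta_s\setminus\{0\}}\frac{R^{\rm sc}(\theta)}{R^*(\theta)}\asymp1+\lambda^*.$$
(ii) Under Condition C.1 with $\Sigma=I$ and $p/n\to0$,
$$\sup_{\theta\in\Theta_s\setminus\{0\}}\Big|\frac{R^{\rm sc}(\theta)}{R^*(\theta)}-1\Big|\to0$$
in probability if and only if $\lambda\to0$.

Thus, for independent predictors and a bounded signal-to-noise ratio, $p$ weights lose nothing asymptotically throughout the range $p=o(n)$. For unrestricted signals, the threshold is $p=o(\sqrt n)$. Beyond it the equivalence fails, although $G$ still converges to the identity in operator norm.

## 3. A Minimax Rate Optimal Scalable Estimator

The weights attaining $R^*$ depend on $\theta$. As in Peng (2025), we measure an estimator $\tilde\mu$ by its worst ratio to $R^*$ plus one noise variance:
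$$\Psi(\tilde\mu)=\sup_{\theta\in\Theta_s}\frac{E\|\tilde\mu-X\theta\|^2}{1+R^*(\theta)},\qquad\Psi^*=\inf_{\tilde\mu}\Psi(\tilde\mu).$$
The infimum is over all estimators, with no computational restriction.

> **Algorithm 1** Scalable weights
>
> 1. Compute $\hat\theta$ and $t_j=(2H_{jj}\log p)^{1/2}$.
> 2. Set $\omega=\min\big[1,\ 2\{\operatorname{tr}H/\sum_j\min(\hat\theta_j^2,t_j^2)\}^{1/2}\big]$.
> 3. Return $\hat\mu_{\rm S}=\hat\mu(\hat v)$, where $\hat v_j=1-\omega\min(1,t_j/|\hat\theta_j|)$.

The algorithm soft-thresholds $\hat\theta$ and projects the result onto a ball around $\hat\theta$. It takes $O(np^2)$ operations and uses neither $s$ nor $\Sigma$.

**Theorem 2.** (i) Under Conditions C.1–C.3,
$$\Psi^*\asymp\Psi(\hat\mu_{\rm S})\asymp\log p+\lambda^*.$$
The lower bound does not need C.2, and the upper bound does not need C.3.

(ii) Under Condition C.1 with $\Sigma=I$, $p/n\to0$ and $\lambda=o(\log p)$, both $\Psi^*$ and $\Psi(\hat\mu_{\rm S})$ equal $\{2+o_P(1)\}\log p$.

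**Table 1.** The minimax ratio under Conditions C.1 and C.2.

| Signal | Dimension | Order of $\Psi^*$ |
|---|---|---|
| $1\le s\le p$ | $p\le c_0n$ | $\log p+\sqrt{ps/n}$ |
| $s>p$ | $p\le n^{3/4}$ | $\log p+p/\sqrt n$ |
| $s=\infty$ | $n^{3/4}<p\le c_0n$ | $p^3/\{n^2\log(1+p^2/n^{3/2})\}$ |

Part (ii) extends the orthogonal constant $2\log p$ to independent Gaussian predictors. Part (i) shows that the logarithmic rate persists exactly as long as $\lambda^*=O(\log p)$. In every row of Table 1, unlimited computation improves the worst-case ratio of Algorithm 1 by at most a constant factor.

## 4. All-Subset Mallows Model Averaging

For $\nu\ge0$, let $\hat\mu_\nu=A_{\hat w}y$, where $\hat w$ minimizes
$$\mathcal M_\nu(w)=\|y-A_wy\|^2+2\nu\operatorname{tr}A_w$$
over all $2^p$ weights. The Mallows criterion has $\nu=1$.

**Theorem 3.** Assume Condition C.1.

(i) Let $\Sigma=I$ and $\lambda\to0$, and put $\bar v_j=(1-\hat\theta_j^{-2})_+$. For every sequence $\theta\in\Theta_s$,
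$$\|\hat\mu_1-\hat\mu(\bar v)\|^2=o_P(p).$$

(ii) Let $\lambda\to\infty$ and $\nu=o(\lambda^{1/2})$. There is a $\theta$ with at most $2p/\lambda$ nonzero entries, lying in $\Theta_s$ with probability tending to one, at which
$$\|\hat\mu_\nu-X\hat\theta\|^2=o_P(p).$$
At this $\theta$, the loss of $\hat\mu_\nu$ is $\{1+o_P(1)\}p$, while the risk of $\hat\mu_{\rm S}$ is $O_P(p\log p/\lambda)$.

In case (i), a closed formula asymptotically solves the quadratic program in $2^p$ variables. In case (ii), solving that program exactly gives the full model back. If $\lambda\gg\log^2n$, this happens even with penalties of order $\log n$, and the scalable estimator is better by a diverging factor.

## 5. Conclusion and Discussion

For the designs studied here, one index governs both the oracle advantage of $2^p$ weights and the minimax cost of imitating the oracle. When the index is bounded, $p$ weights are as good up to a constant. When it is large, the extra advantage cannot be attained uniformly, and a scalable estimator remains rate optimal.

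Several questions remain. For $p>n^{3/4}$ and $p<s<\infty$, the proofs place $\Psi^*$ between $\log p+\lambda$ and $\log p+\lambda^*$, up to constants, and these bounds need not match. The construction behind the last row of Table 1 uses coefficients on widely separated scales. We have not treated non-Gaussian data, unknown variance, or upper bounds for factor designs.

## Supplementary Materials

### S.1. Preliminaries

Write $\Delta=G-\Sigma$ and $Q_S=I-P_S$. Let $e_l$ be the $l$th coordinate vector and $I_S$ the coordinate projection onto $S$. The symbol $G_{SS}^{-1}$ means $(G_{SS})^{-1}$, and similarly for other matrices. Subvectors and submatrices are padded with zeros when necessary. Matrix norms are the operator norm $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$. Condition C.1 is assumed throughout.

**Lemma 1.** With probability tending to one:

(a) $\|\Delta_{II}\|\le\delta_k:=C\{k\log(ep/k)/n\}^{1/2}$ for all $k\le p$ and $|I|=k$;

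(b) $\|\Delta_{II}\|_F\le C$ for all $|I|\le8\sqrt n$.

*Proof.* The matrix $Z=X_I\Sigma_{II}^{-1/2}$ has independent $N(0,1/n)$ entries. Its singular values $\sigma_i$ lie within $(\sqrt k+t)/\sqrt n$ of one, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001). Taking $t^2=4k\log(ep/k)$ and summing over $I$ and $k$ gives (a).

The function $f(Z)=\{\sum(\sigma_i-1)^2\}^{1/2}$ is the Frobenius distance to the set of matrices with orthonormal columns, so it is 1-Lipschitz. For $k\le8\sqrt n$,
$$Ef^2\le E\|Z^\top Z-I\|_F^2=k(k+1)/n\le72.$$
Gaussian concentration gives $f\le11$ with probability at least $1-e^{-2n}$. Since $\|Z^\top Z-I\|_F\le f(2+f)$, a union bound over at most $2^p$ sets gives (b). ∎

We work on this event. Put $\delta=\delta_p\asymp\sqrt{p/n}$, and $\delta_k=\delta$ for $k>p$. Then $\delta_k$ is nondecreasing, $\delta_{2k}\le2\delta_k$, and $\delta_k^2\le C\sqrt{kp}/n$. The choice of $c_0$ makes $\delta$ as small as needed. The extreme eigenvalues $g_-,g_+$ of $G$ lie in $[1/(2\kappa),2\kappa]$, and this property alone fails with probability at most $2e^{-cn}$.

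Given $w$, let $S$ be a random set with law $w$, let $U=S^c$, and write $E_w$ for its expectation. Define $q$, $\eta$, $\phi$, $b$ and $R_0$ by
$$q_j=P_w(j\in S),\qquad\eta=\operatorname{diag}(1-q_j),\qquad\phi=\eta\theta,$$
$$Xb=(I-A_w)X\theta,\qquad R_0=\|Xb\|^2+\|q\|^2 .$$
Every $q\in[0,1]^p$ arises from some $w$. Also put
$$r(\theta)=\min_q(\|\phi\|^2+\|q\|^2)=\sum_j\frac{\theta_j^2}{1+\theta_j^2}.$$

**Lemma 2.** We have $R_0\le R(w,\theta)\le CR_0$ and $R^{\rm sc}(\theta)\asymp r(\theta)$. If $\Sigma=I$ and $p/n\to0$, both comparisons hold uniformly with factors $1+o(1)$.

*Proof.* For any set $I$, $\operatorname{tr}(P_IA_w)\ge E_w|I\cap S|=\sum_{j\in I}q_j$. By Ky Fan's principle, the eigenvalues of $A_w$ weakly majorize $q$, so $\operatorname{tr}A_w^2\ge\|q\|^2$. Conversely, $A_w\preceq X\operatorname{diag}(q)X^\top/g_-$ gives $\operatorname{tr}A_w^2\le(g_+/g_-)^2\|q\|^2$.

With $D=\operatorname{diag}(v)$, the risk of (1) is $\|X(I-D)\theta\|^2+\operatorname{tr}(DGDH)$. The remaining claims follow from the eigenvalue bounds. ∎

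For a $p\times p$ matrix, let $\|B\|_a=\max_l\sum_j|B_{jl}|e^{a|j-l|}$. This norm is submultiplicative. It gives $|B_{jl}|\le\|B\|_ae^{-a|j-l|}$, and hence $\|B\|\le C\|B\|_a$. Let $\beta_S=\Sigma_{SS}^{-1}\Sigma_{SU}$, and let $F$ have $l$th column $E_w(\beta_Se_l\mid l\in U)$, or zero if $q_l=1$.

**Lemma 3.** Under C.2, $\|\beta_S\|_a\le\vartheta$, $\|\Sigma_{SS}^{-1}\|_a\le2\kappa$, and $\|(I-F)^{-1}\|_a\le(1-\vartheta)^{-1}$.

*Proof.* For $\xi\sim N(0,\Sigma)$, we have $E(\xi_l\mid\xi_{-l})=-\sum_{j\ne l}\Omega_{jl}\xi_j/\Omega_{ll}$. Conditioning on $\xi_S$ gives, for $l\in U$,
$$\beta_Se_l=-\sum_{j\ne l}(\Omega_{jl}/\Omega_{ll})(I_S+\beta_S)e_j .$$
Hence $\|\beta_S\|_a\le\vartheta\max(1,\|\beta_S\|_a)$, which proves the first bound. Column $j$ of $\Sigma_{SS}^{-1}$ is $(e_j-\beta_{S\setminus j}e_j)/\operatorname{var}(\xi_j\mid\xi_{S\setminus j})$, which proves the second. The third follows from $\|F\|_a\le\vartheta$. ∎

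### S.2. Upper Bounds on the Effect of Omitted Variables

**Lemma 4.** Under C.2, the following hold for all $w$ and $\theta\in\Theta_s$.

(a) $\|b-(I-F)\phi\|\le C\delta\|\phi\|+C\min\{(ps/n)^{1/4}R_0^{1/2},\ pn^{-1/2}\|\phi\|\}$.

(b) If $R_0<\sqrt n$, then $\|\phi\|^2\le CR_0(1+\delta^2R_0)\exp(C\delta^4R_0)$.

*Proof.* Let $T=\{j:q_j>1/2\}$ and $W=T^c$, so that $m=|T|\le4R_0$. Put $Y_S=I_U-\beta_S$. The rows of $\Sigma Y_S$ indexed by $S$ vanish, and $Q_SX=Q_SXY_S$. Therefore $Q_SX=X(Y_S-G_{SS}^{-1}\Delta Y_S)$, and
$$b=(I-F)\phi-E_w(G_{SS}^{-1}\Delta Y_S\theta).\tag{2}$$

(a) The contribution of $\theta_W$ to the last term has norm at most $C\delta\|\theta_W\|\le C\delta\|\phi\|$. Let $z$ be the contribution of $\theta_T$, and assume $m\ge1$. One of the two bounds is immediate:
$$\|z\|\le C\delta E_w\|\theta_{U\cap T}\|_1=C\delta\|\phi_T\|_1\le Cpn^{-1/2}\|\phi\|.$$
For the other, note that
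$$E_w\|\theta_U\|^2\le CE_w\|Q_SX\theta\|^2=C(X\theta)^\top Xb\le C(nsR_0)^{1/2}.$$
It therefore suffices to prove
$$\|z\|\le Cn^{-1/2}(pR_0)^{1/4}(E_w\|\theta_U\|^2)^{1/2}.\tag{3}$$

The vector $Y_S\theta_T$ is supported on $S\cup T$. Replacing $G_{SS}^{-1}$ by $\Sigma_{SS}^{-1}$ in $z$ thus costs at most
$$CE_w(\delta_{|S\cup T|}^2\|\theta_U\|)\le C\frac{\sqrt p}{n}(E_w|S\cup T|)^{1/2}(E_w\|\theta_U\|^2)^{1/2}.$$
This obeys (3), since $E_w|S\cup T|\le3\sum_jq_j\le3(pR_0)^{1/2}$.

Now fix a unit vector $u$. By Lemma 3, $|\Sigma_{SS}^{-1}u|\le I_S\tilde u$ entrywise, for a vector $\tilde u\ge0$ that does not depend on $S$ and has $\|\tilde u\|\le C$. Rank the entries of $\tilde u$ in decreasing order. Let $J_0$ contain the first $m$ indices, and let $J_i$ contain those with ranks in $(2^{i-1}m,k_i]$, where $k_i=\min(2^im,p)$. Then
$$E_w\|\tilde u_{S\cap J_i}\|^2\le C(R_0/k_i)^{1/2}.$$
For $i=0$ this uses $m\le4R_0$. For $i\ge1$ it uses $\tilde u_j^2\le C/k_i$ on $J_i$ and $\sum_{J_i}q_j\le(k_iR_0)^{1/2}$.

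Splitting $Y_S$ into its diagonals writes $Y_S\theta_T$ as a sum over integers $h$. The $h$th term is supported on $T+h$ and has norm at most $e^{-a|h|}\|\theta_U\|$. Lemma 1(a) and the Cauchy–Schwarz inequality give
$$|E_w(u^\top\Sigma_{SS}^{-1}\Delta Y_S\theta_T)|\le C\sum_{i:J_i\neq\emptyset}\delta_{k_i}(R_0/k_i)^{1/4}(E_w\|\theta_U\|^2)^{1/2}.$$
The dyadic sum $\sum_ik_i^{1/4}\{\log(ep/k_i)\}^{1/2}$ is at most $Cp^{1/4}$. This proves (3).

(b) By continuity in $w$, assume that every $q_j<1$. We have
$$X^\top Q_SX=Y_S^\top\Sigma Y_S+D_S,\qquad D_S=Y_S^\top(\Delta-\Delta G_{SS}^{-1}\Delta)Y_S .$$
Put $B=E_w(Y_S^\top\Sigma Y_S)=\Sigma(I-F)\eta$ and $D=E_wD_S$. Then $B\succeq\eta/\kappa$. Since $D_S$ is supported on $U\times U$ and has norm at most $C\delta$, we also have $\pm D\preceq C\delta\eta$.

Let $\Lambda=\eta B^{-1}=(I-F)^{-1}\Sigma^{-1}$, so that $\|\Lambda\|_a\le C$. The identity $Gb=(B+D)\theta$ becomes
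$$(I+\Phi)\phi=\Lambda Gb,\qquad\Phi=\Lambda D\eta^{-1}.\tag{4}$$
The matrix $\Phi$ has three properties.

First, $\eta^{-1/2}\Phi\eta^{1/2}=(\eta^{1/2}B^{-1}\eta^{1/2})(\eta^{-1/2}D\eta^{-1/2})$ has norm at most $C\delta$. In particular, $\|\Phi I_W\|\le C\delta$.

Second, column $l$ of $\Phi$ is $\Lambda E_w(D_Se_l\mid l\in U)$. Hence $\|\Phi_{WT}\|_F\le C\delta\sqrt m$.

Third, the part of that column that is quadratic in $\Delta$ has norm at most $C\delta^2$. The $j$th entry of its linear part is bounded by
$$C\sum_{h,h'}e^{-a(|h|+|h'|)/2}|\Delta_{j+h,l+h'}|.$$
Since $2m\le8\sqrt n$, Lemma 1(b) yields $\|\Phi_{TT}\|_F\le C(1+\delta^2\sqrt m)$.

It follows that $\tilde\Phi=\Phi_{TT}-\Phi_{TW}(I+\Phi_{WW})^{-1}\Phi_{WT}$ satisfies $\|\tilde\Phi\|_F^2\le C(1+\delta^4m)$. By the first property, $\tilde\Phi$ is similar to a matrix of norm at most $C\delta$. Its eigenvalues $z_i$ therefore satisfy $|z_i|\le1/2$.

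We now use a form of Carleman's (1921) resolvent inequality. If $\sigma_i$ are the singular values of $I+\tilde\Phi$, then
$$\sum_i(\sigma_i^2-1-\log\sigma_i^2)=\|\tilde\Phi\|_F^2+2\sum_i\operatorname{Re}\{z_i-\log(1+z_i)\}\le3\|\tilde\Phi\|_F^2 .$$
Each term on the left is nonnegative, so $\|(I+\tilde\Phi)^{-1}\|^2\le\exp(1+3\|\tilde\Phi\|_F^2)$. Block elimination in (4) now gives
$$\|\phi_T\|^2\le CR_0e^{C\delta^4m},\qquad\|\phi_W\|^2\le C(R_0+\delta^2m\|\phi_T\|^2).\qquad∎$$

Lemma 4 has two consequences. The first is that, for all $w$ and $\theta\in\Theta_s$,
$$\|\phi\|^2\le C(1+\lambda^*)R_0\qquad\text{or}\qquad p\le C\lambda^*R_0.\tag{5}$$
For $s\le p$, this follows from part (a), Lemma 3 and the smallness of $\delta$. For $s>p$, put
$$x=p^2/n^{3/2},\qquad r_*=p/\lambda^*=(n/p)^2\log(1+x)=\sqrt n\,x^{-1}\log(1+x).$$
The inequality $\log(1+x)\le x/\sqrt{1+x}$ gives $r_*^2(1+x)\le n$. Also $x\le p/\sqrt n\le\lambda^*$. If $R_0<cr_*$ with $c$ small, part (b) gives
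$$\|\phi\|^2\le CR_0(1+pr_*/n)(1+x)\le C(1+\lambda^*)R_0.$$
Otherwise the second alternative in (5) holds.

For the second consequence, suppose that $\Sigma=I$ and $\lambda\to0$. Then $F=0$ and $\delta\le C\lambda\to0$. Part (a) gives, uniformly in $w$ and $\theta\in\Theta_s$,
$$\|b-\phi\|^2\le o(1)(\|\phi\|^2+\|q\|^2).\tag{6}$$

### S.3. Reproducing Weak Coefficients by Omitting Strong Ones

This subsection does not use C.2. Fix disjoint nonrandom sets $V,T$ with $p'=|V|\ge p/2$ and $m=|T|\ge1$. Put
$$M=H_{VV}^{-1}=X_V^\top Q_{V^c}X_V,\qquad L=M(I+M)^{-1}.$$
The next inequality is of the type due to Kashin (1977).

**Lemma 5.** With probability at least $1-Ce^{-cp}$,
$$\|u\|_1+\|Mu\|_1\ge cpn^{-1/2}\|u\|\quad\text{for all }u\in\mathbb R^V.$$

*Proof.* In law, $M=Z^\top Z$, where $Z$ has $n-p+p'$ independent $N(0,\Sigma'/n)$ rows and $\Sigma'$ is a Schur complement of $\Sigma$. Its eigenvalues lie in $[c,C]$ except with probability $2e^{-cn}$. Put $\rho=p'/\sqrt n$ and $k=\lceil\varepsilon p'\rceil$, with $\varepsilon$ small.

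Fix $I\subset V$ of size $k$, and condition on a $Z_I$ with singular values in $[c,C]$. For $u\in\mathbb R^I$, Gaussian regression gives $(Mu)_{V\setminus I}=Bu+\Xi u$. Here $B$ is fixed, and $\sqrt n\,\Xi$ is a standard Gaussian matrix multiplied on each side by a matrix with singular values in $[c,C]$. Except with probability $2e^{-p'}$, we have $\|\Xi u\|_1\le C'\rho\|u\|$ for all $u$.

For a fixed vector $z$ and unit $u$, multiply the maximum Gaussian density by the volume of an $\ell_1$ ball. This gives
$$P(\|z+\Xi u\|_1\le3c'\rho)\le(Cc')^{p'-k}\le e^{-p'},$$
for a small $c'$ independent of $\varepsilon$.

Take a $(c'/C')$-net of the unit sphere of $\mathbb R^I$, and a $c'\rho$-net in $\ell_1$ of $\{z\in\operatorname{range}B:\|z\|_1\le2C'\rho\}$. Each has at most $C^k$ points. For small $\varepsilon$, a union bound over both nets and all $I$ shows that $\|Mu\|_1\ge c'\rho\|u\|$ for every $k$-sparse $u$, with the stated probability.

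Finally, let $\|u\|=1$ and $\|u\|_1\le c''\rho$. Outside its $k$ largest entries, $u$ has norm at most $c''\rho/\sqrt k\le c''/\sqrt\varepsilon$. For small $c''$, this gives
$$\|Mu\|_1\ge c'\rho/2-Cc''\rho/\sqrt\varepsilon\ge c'\rho/4.\qquad∎$$

For $l\in T$ and $J\subseteq V$, let $S(l,J)$ be the model that omits exactly $J\cup\{l\}$. For every model, $X^\top Q_SX=H_{UU}^{-1}$. Hence, for $S=S(l,J)$,
$$X^\top Q_Sx_l=\|Q_Sx_l\|^2d_{l,J},\qquad d_{l,J}=e_l-H_{JJ}^{-1}H_{Jl},\tag{7}$$
where $\|Q_Sx_l\|^2\in[g_-,g_+]$.

**Lemma 6.** With probability at least $1-Ce^{-cp}$, the following holds. Let $f\in\mathbb R^V$ satisfy either $\|f\|\le p/n$, or $f=n^{-1/2}L\zeta$ with $\|\zeta\|_\infty\le1$. Then there are $d_l\in\operatorname{conv}\{d_{l,J}:J\subseteq V\}$ such that
$$\Big\|f+\frac{C_1}m\sum_{l\in T}d_l\Big\|\le\frac{C_2}{\sqrt m}.$$

*Proof.* Let $\gamma_l^\top$ be row $l$ of the regression matrix $\hat\Gamma=G_{V^cV^c}^{-1}G_{V^cV}$. Block inversion gives $H_{Vl}=-H_{VV}\gamma_l$. Thus, for $\alpha\in\mathbb R^V$,
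$$\alpha^\top d_{l,J}=\gamma_l^\top\Pi_J\alpha,\qquad\Pi_J=H_{VV}H_{JJ}^{-1}.$$
Given $X_{V^c}$, the matrix $\hat\Gamma$ is Gaussian and independent of $M$. Its mean $\Gamma_0$ has $\|\Gamma_0\|\le\kappa^2$, and its covariance is $G_{V^cV^c}^{-1}\otimes\Sigma'/n$.

Condition on $X_{V^c}$ and $M$, on the event that Lemma 5 holds and that $G_{V^cV^c}$ and $M$ have eigenvalues in $[c,C]$. Then $\|\Pi_J\|\le C$.

*Step 1: a Gaussian width.* Let $\xi$ be standard Gaussian and $\psi(\alpha)=E\max_J\xi^\top\Pi_J\alpha$. We claim that
$$\psi(\alpha)\ge c(\|L\alpha\|_1+pn^{-1/2}\|\alpha\|).\tag{8}$$
For $t\in\{1,2\}$, put $B=H_{VV}/t$, and draw $J$ from the determinantal law $P(J)=\det B_{JJ}/\det(I+B)$. Differentiating $\sum_J\det B_{JJ}=\det(I+B)$ with respect to $B$ gives $E(B_{JJ}^{-1})=(I+B)^{-1}$. This is the representation of ridge regression as a subset average due to Leamer and Chamberlain (1976). Consequently,
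$$K:=E\Pi_J=(I+tM)^{-1},\qquad P(j\in J)=K_{jj}\ge c.$$

The indicator vector of $J$ has covariance $\operatorname{diag}(K)-K\circ K\preceq I$, where $\circ$ is the entrywise product. Every exponential tilt of this law is again determinantal, so the log moment generating function has Hessian at most $I$ everywhere. For any signs $\epsilon_j$, the vector with entries $\chi_j=\epsilon_j(1\{j\in J\}-K_{jj})$ therefore satisfies $Ee^{u^\top\chi}\le e^{\|u\|^2/2}$.

For such a vector, Talagrand's comparison inequality states that $E\max_{u\in\mathcal U}u^\top\chi\le CE\max_{u\in\mathcal U}u^\top\xi$ for every finite set $\mathcal U$ (Vershynin 2018, Corollary 8.6.3). Since $(\Pi_J\alpha)_j=\alpha_j$ for $j\in J$,
$$C\psi(\alpha)\ge E\{\chi^\top(\Pi_J\alpha-\alpha)\}=\sum_j\epsilon_jK_{jj}\{(I-K)\alpha\}_j .$$
Choosing the signs gives $\psi(\alpha)\ge c\|z_t\|_1$, where $z_t=M(I+tM)^{-1}\alpha$. Note that $z_1=L\alpha$.

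Let $u=M(I+M)^{-1}(I+2M)^{-1}\alpha$. Then $z_1=u+2Mu$, $z_2=u+Mu$, and $\|u\|\ge c\|\alpha\|$. Hence $\psi(\alpha)\ge c(\|u\|_1+\|Mu\|_1)$, and Lemma 5 proves (8).

*Step 2: uniformity in $\alpha$.* Let $\mathcal Z(\alpha)=\sum_{l\in T}\max_J\gamma_l^\top\Pi_J\alpha$, and fix a unit $\alpha$. In law, $\gamma_l=\gamma_l'+cn^{-1/2}\xi_l$, where the $\xi_l$ are independent standard Gaussian vectors, independent of $(\gamma_l')$.

Choose $J_l$ to maximize $\xi_l^\top\Pi_J\alpha$. The vectors $\Pi_{J_l}\alpha$ have a common mean $\bar\alpha$ with $\|\bar\alpha\|\le C$. The expected contribution of the $\gamma_l'$ is thus $\mathbf 1_T^\top\Gamma_0\bar\alpha\ge-C\sqrt m$. By (8),
$$E\mathcal Z(\alpha)\ge cm(n^{-1/2}\|L\alpha\|_1+p/n)-C\sqrt m.\tag{9}$$

As a function of $\hat\Gamma$, $\mathcal Z(\alpha)$ is $C\sqrt m$-Lipschitz in Frobenius norm. It therefore falls more than $t\sqrt m$ below its mean with probability at most $e^{-ct^2n}$.

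An $(\varepsilon p/n)$-net of the unit sphere has at most $(3n/(\varepsilon p))^p\le e^{3n/\varepsilon}$ points. Outside an event of unconditional probability $2e^{-cn}$, we have $\|\hat\Gamma\|\le C$. Then $\mathcal Z$ and the right side of (9) are both $Cm$-Lipschitz in $\alpha$. Take $\varepsilon$ small, and then $t$ a large constant. With the stated probability, for all $\alpha$,
$$\frac{C_1}m\mathcal Z(\alpha)+\frac C{\sqrt m}\|\alpha\|\ge n^{-1/2}\|L\alpha\|_1+\frac pn\|\alpha\|\ge-\alpha^\top f .$$

The left side is the support function of the sum of $(C_1/m)\sum_l\operatorname{conv}\{(d_{l,J})_V\}$ and a ball of radius $C/\sqrt m$. This convex set therefore contains $-f$. The coordinates in $T$ add a vector of norm $C_1/\sqrt m$. ∎

For a partition $(T,W)$ of $\{1,\dots,p\}$, call $\theta_W$ *weak* if $\theta_W=(I+M)^{-1}\zeta$ with $\|\zeta\|_\infty\le1$. Here $M$ and $L$ are defined with $V=W$.

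**Lemma 7.** Each statement holds with probability tending to one.

(a) Fix $T$ with $1\le m\le p/2$. Suppose that $0<\tau\le1$, that $\theta_l\ge C_3\sqrt n/\tau$ on $T$, and that $\theta_W$ is weak. Then some $w$ has $q_j\le\tau$ on $W$ and $\|Xb\|^2\le C(n/m+\tau^2p)$.

(b) Let $p\ge n^{3/4}$. There are a partition with $|W|\ge p/2$ and a vector $\theta_T$ such that, for every weak $\theta_W$,
$$R^*(\theta)\le C(n/p)^2\log(1+p^2/n^{3/2}).$$

*Proof.* (a) The model $T$ has $X^\top Q_TX\theta=M\theta_W=L\zeta$. Apply Lemma 6 to $f=n^{-1/2}L\zeta$, and write $d_l=\sum_J\pi_{l,J}d_{l,J}$ as a convex combination. Give $S=S(l,J)$ the weight
$$\frac{C_1\sqrt n}{m}\cdot\frac{\pi_{l,J}}{\theta_l\|Q_Sx_l\|^2},$$
and put the remaining weight on $T$. The displayed weights sum to at most $\tau$ if $C_3$ is large. By (7),
$$Gb=L\zeta+\frac{C_1\sqrt n}m\sum_ld_l+z,\qquad\|z\|\le C\tau\|\theta_W\|\le C\tau\sqrt p.$$
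Lemma 6 bounds the first two terms together by $C_2\sqrt{n/m}$.

(b) Put $m=\lceil(2C_2n/p)^2\rceil$, where we may assume $C_2\ge1$, and $N=\lceil\log_4(1+n/m^2)\rceil$. Then
$$Nm\le C(n/p)^2\log(1+p^2/n^{3/2})\le C\sqrt n=o(p).$$
Let $T$ be the union of disjoint blocks $T_1,\dots,T_N$ of size $m$, and put $V_k=W\cup T_1\cup\dots\cup T_{k-1}$. With probability tending to one, Lemma 6 holds for all pairs $(V_k,T_k)$.

Starting from $z_0=L\zeta$, we construct
$$z_k=z_{k-1}+h_k\sum_{l\in T_k}d_l,\qquad h_k\ge0,$$
supported on $V_k\cup T_k$. The first step is as in (a) and gives $\|z_1\|\le C_2\sqrt{n/m}$. For $k\ge2$, apply Lemma 6 to $z_{k-1}$ rescaled to have norm $p/n$. This gives
$$\|z_k\|\le\frac{C_2n}{p\sqrt m}\|z_{k-1}\|\le\frac12\|z_{k-1}\|.$$
Hence $\|z_N\|^2\le C(n/m)4^{-N}\le Cm$.

Set $\theta_l=t^k$ on $T_k$. For $l\in T_k$ and $J\subseteq V_k$, give $S=S(l,J)$ the weight $h_k\pi_{l,J}/(t^k\|Q_Sx_l\|^2)$, and put the remainder on $T$.

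Let $t\to\infty$ with $X$ fixed. Apart from $\theta_l$, the coefficients omitted by $S(l,J)$ are $O(t^{k-1})$. Therefore $Gb\to z_N$ and $A_w\to P_T$, uniformly in $\zeta$. For one sufficiently large $t$, we obtain $R^*\le Nm+Cm$ for every $\zeta$. ∎

When $\lambda$ exceeds a large constant, we use part (a) with
$$m=\lceil n\lambda/p\rceil,\qquad\tau=C_4\lambda^{-1/2},\qquad\theta_l=C_3\sqrt n/\tau\quad(l\in T).\tag{10}$$
Since $1\le n\lambda/p\le p/\lambda$, we have $m\le2p/\lambda$ and $n/m\le p/\lambda$. Since $n\lambda^2/p\le s$, we also have $\|\theta\|^2\le2(C_3/C_4)^2ns+p$. Thus $\theta\in\Theta_s$ for large $C_4$, and Lemma 2 gives $R^*\le Cp/\lambda$.

Together with part (b), this proves the following under C.3, whenever $\lambda^*$ exceeds a large constant. There is a set
$$\mathcal Q=\{\theta:\theta_T\text{ fixed},\ \theta_W=(I+M)^{-1}\zeta,\ \zeta\in\{\pm1\}^W\}\subset\Theta_s$$
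such that
$$|W|\ge p/2,\qquad\max_{\theta\in\mathcal Q}\{1+R^*(\theta)\}\le Cp/\lambda^*.\tag{11}$$

### S.4. Proof of Theorem 1

(i) Apply (5) to the optimal $w$. Since $R_0\le R^*$ and $R^{\rm sc}\le\min\{p,\,C(\|\phi\|^2+\|q\|^2)\}$, the upper bound follows.

At $\theta=e_1$, we have $R^*\le1$ and $R^{\rm sc}\ge c$. This gives the lower bound when $\lambda^*$ is bounded. Otherwise, draw $\theta$ uniformly from $\mathcal Q$. For each $j\in W$, with probability at least $1/2$,
$$|\theta_j|\ge\{(I+M)^{-1}\}_{jj}\ge c.$$
Some $\theta\in\mathcal Q$ therefore has $r(\theta)\ge cp$. Lemma 2 and (11) complete the proof.

(ii) If $\lambda\to0$, then (6) and Lemma 2 give $R(w,\theta)=\{1+o(1)\}(\|\phi\|^2+\|q\|^2)$ uniformly. Both minimum risks are thus $\{1+o(1)\}r(\theta)$.

Conversely, suppose that $\lambda^2\ge\ell>0$ along a subsequence. Take $T$ of size $m=\lfloor\ell n/(2p)\rfloor$. Then $m\to\infty$, $m\le\min(s,p)/2$, and eventually $n/m\le3p/\ell$. For a fixed $h\in(0,1)$, set $\theta_l=h\sqrt n$ on $T$ and $\theta_j=1$ on $W=T^c$. This vector eventually lies in $\Theta_s$.

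Give weight $1/m$ to each of the models
$$S_l=(T\setminus\{l\})\cup\{j\in W:G_{jl}>0\},\qquad l\in T.$$
In the last term of (2), the contribution of $\theta_W$ has norm $O(\delta\sqrt p)$. In the contribution of $\theta_T$, replacing $G_{SS}^{-1}$ by $I_S$ costs $O(\delta^2\sqrt n)=O(\delta\sqrt p)$. What remains is $h\sqrt n\,m^{-1}\sum_lI_{S_l}\Delta e_l$. Its part in $T$ has norm at most $2\delta h\sqrt{n/m}=o(\sqrt p)$. Its entry at $j\in W$ is $hm^{-1}\sum_l(\sqrt nG_{jl})_+$.

Given $x_j$, the variables $\sqrt nG_{jl}$, $l\in T$, are independent $N(0,\|x_j\|^2)$. That entry therefore tends to $h/\sqrt{2\pi}$ in mean square, and $q_j\to1/2$ in mean square, uniformly over $j\in W$. Also, $\|\phi_T\|^2=h^2n/m$. Hence
$$R(w,\theta)=m+\frac{|W|}4+\frac{h^2n}m+|W|\Big(\frac12-\frac h{\sqrt{2\pi}}\Big)^2+o_P(p),$$
whereas $R^{\rm sc}(\theta)=m+|W|/2+o_P(p)$. For $h$ small in terms of $\ell$, the first quantity is smaller by a fixed multiple of $p$. The ratio does not tend to one. ∎

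### S.5. Proof of Theorem 2

*Upper bounds.* Soft thresholding an $N(z,1)$ variable at level $t$ has risk at most $e^{-t^2/2}+\min(z^2,1+t^2)$ (Donoho and Johnstone 1994). Let $\tilde\theta$ be the soft-thresholded vector in Algorithm 1. Its coefficient output $\check\theta$ is the projection of $\tilde\theta$ onto the ball with center $\hat\theta$ and radius $\rho=2(\operatorname{tr}H)^{1/2}$. Projection is a contraction, so
$$\|\check\theta-\theta\|\le\min\big\{\rho+\|\hat\theta-\theta\|,\ \|\tilde\theta-\theta\|+(\|\hat\theta-\theta\|-\rho)_+\big\}.$$
By Gaussian concentration, $E(\|\hat\theta-\theta\|-\rho)_+^2\to0$. Thus, under C.1 alone,
$$E\|\hat\mu_{\rm S}-X\theta\|^2\le\min\Big[Cp,\ C_5\Big\{1+\sum_j\min(\theta_j^2,2\log p)\Big\}\Big].\tag{12}$$
If $\Sigma=I$ and $p/n\to0$, we may take $C_5=1+o(1)$.

For the optimal $w$ and any $t\in(0,1)$, split the indices according to whether $q_j>t$. This gives
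$$\sum_j\min(\theta_j^2,2\log p)\le2t^{-2}R_0\log p+(1-t)^{-2}\|\phi\|^2 .$$
By (5) and (12),
$$\Psi(\hat\mu_{\rm S})\le2C_5t^{-2}\log p+C(1-t)^{-2}(1+\lambda^*).$$
This proves the upper bound in (i). In (ii), $s>p$ forces $p\le n^{3/4}$ eventually, so $\lambda^*\asymp\lambda=o(\log p)$. Let $n\to\infty$ and then $t\to1$.

*The lower bound $c\lambda^*$.* We may assume that $\lambda^*$ is large, since the logarithmic bound below covers the other case. Project any estimator onto the column space of $X$ to obtain $X\bar\theta$, and put $\bar\zeta=(I+M)\bar\theta_W$. On $\mathcal Q$, its loss is at least $c\|\bar\zeta-\zeta\|^2$.

Changing one sign of $\zeta$ moves the mean of $y$ by at most $C$. Under the uniform prior, each coordinate thus has Bayes risk at least $c$, even if the other signs are revealed. The total Bayes risk is at least $cp$, and (11) gives $\Psi^*\ge c\lambda^*$.

*The logarithmic lower bound.* We use the standard spike prior. The sufficient statistic $\hat\theta\sim N(\theta,H)$ can be simulated from $z\sim N(g_+^{1/2}\theta,I)$, so it suffices to bound the Bayes risk given $z$.

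Fix $k$ and $\varepsilon\in(0,1)$, and put $h=(1-\varepsilon)(2\log p)^{1/2}$. In each of $k$ disjoint blocks of size $\lfloor p/k\rfloor$, independently place one coefficient $hg_+^{-1/2}$ at a uniform position. Then $R^*\le k$, and $\theta\in\Theta_s$ eventually.

Within a block, the posterior probability of the true position $j$ is at most $\exp\{h(z_j-\max_{i\ne j}z_i)\}$. This tends to zero in probability. The Bayes risk for $\theta$ is therefore at least $\{1-o(1)\}kh^2/g_+$, and
$$\Psi^*\ge\{1-o(1)\}\frac{g_-}{g_+}\,\frac k{k+1}\,(1-\varepsilon)^2\,2\log p .$$
This completes (i). In (ii), $g_-/g_+\to1$, and we let $k\to\infty$ and $\varepsilon\to0$. ∎

### S.6. Proof of Theorem 3

Define $b$ and $\phi$ with $\hat\theta$ in place of $\theta$. Then $A_wy=X(\hat\theta-b)$ and
$$\mathcal M_\nu(w)-\|y-X\hat\theta\|^2=\|Xb\|^2+2\nu\sum_jq_j.\tag{13}$$

(i) With probability tending to one, $\hat\theta\in\Theta_{4s}$, so (6) applies. Since $\|q\|^2\le\sum_jq_j$, expression (13) equals $\{1+o(1)\}\mathcal N(q)$ uniformly in $w$, where
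$$\mathcal N(q)=\sum_j\{(1-q_j)^2\hat\theta_j^2+2q_j\}.$$
The minimizer of $\mathcal N$ on $[0,1]^p$ is $\bar v$, and $\mathcal N(\bar v)\le2p$. Let $\hat q$ correspond to $\hat w$. First-order optimality of $\bar v$ gives
$$\sum_j(\hat q_j-\bar v_j)^2\hat\theta_j^2\le\mathcal N(\hat q)-\mathcal N(\bar v)=o(p).$$
By (6), $\|\hat\mu_1-\hat\mu(\hat q)\|^2=\|X(b-\phi)\|^2=o(p)$. These two bounds prove (i).

(ii) Take $\theta_T$ from (10) and $\theta_W=0$. With probability tending to one, $\hat\theta_l\ge\theta_l/2$ throughout $T$. Given $X$, the vector $\zeta=(I+M)\hat\theta_W$ is centered Gaussian with bounded variances.

Let $h\to\infty$ so slowly that $h^4=o(\lambda)$ and $\nu h=o(\lambda^{1/2})$. Clip the entries of $\zeta$ to $[-h,h]$ to obtain $\zeta'$. Then $\|\zeta-\zeta'\|^2=o_P(p)$.

Apply Lemma 7(a) to the vector $h^{-1}(\hat\theta_T,(I+M)^{-1}\zeta')$, with $2h\tau$ in place of $\tau$. The bias is linear in the coefficient vector. For the resulting weights, (13) is therefore at most
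$$Ch^2(n/m+h^2\tau^2p)+C\|\zeta-\zeta'\|^2+2\nu(m+2h\tau p)=o_P(p).$$
The same bound holds at the minimizer, so $\|\hat\mu_\nu-X\hat\theta\|^2=o_P(p)$. Finally, $\|X\hat\theta-X\theta\|^2\sim\chi_p^2$, and (12) bounds the risk of $\hat\mu_{\rm S}$ by $Cm\log p\le Cp\log p/\lambda$. ∎
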